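# RANDOM BINARY SEARCH ON POLYNOMIALS: A 1/d² GUARANTEE AND LOWER BOUNDS OF MATCHING ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random binary search samples a local minimum of a function on an interval by cutting at uniform random points and following the sign of the derivative. We show that on a polynomial of degree $d$, one iteration samples the global minimum with probability at least $1/d^2$, however narrow its valley. We then prove two lower bounds. First, if the accuracy $\delta$ is small enough in terms of $d$, one iteration of any rule for choosing the cuts from the observed signs succeeds with probability $O(1/d^2)$ on some polynomial of degree at most $d$ with only $O(\log d)$ local minima. Second, on the unit interval with $d\ge12$ and $\delta\le d^{-3}$, any adaptive algorithm using only signs of the derivative and comparisons of values needs, in the worst case, $\Omega(d^2\log(1/\delta))$ expected probes to come within $\delta$ of the global minimum. Independent repetitions of random binary search attain this bound.

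## 1. Introduction

Binary search on the sign of the derivative always leads to a local minimum. If the cuts are random, repeated runs can lead to different minima, and one may hope to meet the global one before long. Zemel [11] analyzed this method for uniform cuts and determined the probability of each local minimum. He observed that the number of local minima gives no lower bound on the probability of success, and obtained a bound which is quadratic in the dimensions of the valley sought. He also raised two possibilities for doing better: drawing the cuts from another distribution, and letting each iteration use what the earlier ones have found.

The same random process appears in the work of Kerov [6] and Romik [7] on Young diagrams, and Kennedy [5] studied a related search. Bouthat, Luneau and Petitclerc [4] recently compared arbitrary cut distributions by their speed of convergence to a unique root. For locating some root of a smooth function which changes sign, the worst case optimality of ordinary bisection is classical [8]. Ben-Eliezer, Hopkins, Yang and Yu [1] showed that the sign of a polynomial can be learned with few queries if the signs of all its derivatives are available, but not if one of them is withheld. These results do not bound the probability of reaching the global minimum in terms of the degree, and we know of no earlier result which does.

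In this note we determine, up to constant factors, how much either of Zemel's modifications can gain in the worst case over polynomials of degree $d$. Such a polynomial can have arbitrarily narrow valleys, and its global minimum can lie in one of them. Nevertheless, uniform cuts find that minimum with probability at least $1/d^2$. This follows from Zemel's formula and a variant of an inequality of Borwein [2].

Since there are at most about $d/2$ local minima, one might expect a better choice of cuts to achieve a probability of order $1/d$. Our main result is that this is impossible when the required accuracy is fine enough. We construct $\Omega(d^2)$ polynomials of degree at most $d$ such that one iteration of any deterministic cutting rule succeeds on at most one of them. The rule may know the whole family and may take any number of steps. In a refined form, which accounts for the order of the minimum, even the constant achieved by uniform cuts is best possible. A second family shows that adaptive search by signs and comparisons saves at most a constant factor in the worst case number of probes, when the relative accuracy is at most $d^{-3}$.

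Section 2 fixes the model, and section 3 proves the guarantee. The hard instances are constructed in section 4 and applied to arbitrary cutting rules in section 5. Section 6 treats general adaptive search.

## 2. Notations and Preliminaries

Let $u=[a,b]$ be an interval of length $|u|$, and let $0<\delta<|u|$. Minima and maxima are taken relative to $u$, so the end points are among the local extrema. We work under the following conventions.

(1) The function $f$ belongs to the class $C(d,\delta)$ of nonconstant real polynomials of degree at most $d$ whose local extrema in $u$ are more than $\delta$ apart. Every nonconstant polynomial of degree at most $d$ is in this class once $\delta$ is small enough.

(2) A *probe* at $z$ returns the sign of $f'$ immediately to the right of $z$. In section 6 we also allow comparisons of function values. Exact values are not available; $d+1$ of them would determine $f$.

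(3) We count the iterations or probes made until a global minimum is first located to within $\delta$. The algorithm need not certify that the minimum is global.

An affine change of variable preserves the degree, so $u$ and $\delta$ matter only through the ratio $|u|/\delta$.

An *iteration* starts from a closed interval $u_1\subseteq u$. As long as $u_i=[a_i,b_i]$ has length at least $\delta$, it probes an interior point $z_i$ of $u_i$. It sets $u_{i+1}=[a_i,z_i]$ if the sign is positive, and $u_{i+1}=[z_i,b_i]$ otherwise. The iteration *samples* a local minimum $x$ if it terminates with an interval containing $x$.

In *random binary search*, $u_1=u$ and $z_i$ is uniform over $u_i$. We write $p(x)$ for the probability that it samples $x$. A *bracketing strategy* is any rule for choosing the starting intervals and the probes of successive iterations. Its choices may depend on $d$, on $\delta$, on a random seed, and on all signs observed so far, including those of earlier iterations.

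The *order* of a local minimum $x$ is its multiplicity as a zero of $f-f(x)$. It is at least 1, and at least 2 if $x$ is interior to $u$. Finally, let

$$B(x)=\{t\in u:\ (t-x)f'(t)<0\}.$$

Apart from finitely many points, this is the set where a probe directs the search away from $x$.

## 3. Analysis

We first record the facts about random binary search which we need.

**Theorem 1** (essentially Zemel [11]). Let $f\in C(d,\delta)$.

(i) The expected number of probes in one iteration of random binary search is at most $\log_{4/3}(|u|/\delta)+5$.

(ii) For every local minimum $x$,

$$p(x)=\exp\Big(-\int_{B(x)}\frac{dt}{|t-x|}\Big).\tag{4}$$

Formula (4) is Theorem 3(i) of [11] combined with formulas (10) and (11) there. Formula (12) of the discussion paper assembles these factors incorrectly, so we include a short proof.

**Proof.** (i) The longer piece left by a uniform cut has expected relative length $3/4$. Hence the probability that an $(i+1)$-st probe is made is at most $\min\{1,(3/4)^i|u|/\delta\}$. Sum over $i\ge0$.

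(ii) Take $x=0$ and write $B=B(0)$. For an interval $v$, let $\Phi(v)=\exp(-\int_{B\cap v}dt/|t|)$ if $0\in v$, and $\Phi(v)=0$ otherwise. For $z\ge0$ put $\varphi(z)=\Phi([0,z])$. Almost everywhere, the derivative of $z\varphi(z)$ is $0$ on $B$ and $\varphi(z)$ off $B$. Thus, if $0\in u_i$,

$$\int_{[0,b_i]\setminus B}\varphi(z)\,dz=b_i\varphi(b_i).$$

A cut at $z>0$ multiplies $\Phi$ by $\varphi(z)/\varphi(b_i)$ if $z\notin B$, and by $0$ if $z\in B$, with finitely many exceptions. The cuts to the right of $0$ therefore contribute $b_i\Phi(u_i)/|u_i|$ to the conditional expectation of $\Phi(u_{i+1})$. Likewise, those to the left contribute $-a_i\Phi(u_i)/|u_i|$. So $\Phi(u_i)$ is a bounded martingale.

By (1), $B$ has no point within $\delta$ of $0$. The final value of the martingale is thus 1 if $0$ is sampled and 0 otherwise. Hence $p(0)=\Phi(u)$. □

For a local minimum of a polynomial of given degree, the integral in (4) can be arbitrarily large. For a global minimum it cannot.

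**Theorem 2.** Let $f\in C(d,\delta)$, and let $x$ be a global minimum of $f$ over $u$, of order $m$. Then

$$p(x)\ge (m/d)^2.$$

In particular $p(x)\ge1/d^2$, and $p(x)\ge4/d^2$ if $x$ is an interior point.

**Proof.** We may assume that $x=0$, that $f(0)=0$, and that the degree is exactly $d$. List the zeros of $f$ with multiplicity, and replace each zero in the upper half plane by its conjugate. Call the resulting points $\zeta_1,\dots,\zeta_d$, and set

$$F(z)=\sum_{j=1}^d\frac1{z-\zeta_j}.$$

For real $t$ with $f(t)\neq0$ we have $\operatorname{Re}F(t)=f'(t)/f(t)$.

If $\operatorname{Im}z>0$, then $\arg z\in(0,\pi)$ and $\arg F(z)\in(-\pi,0)$. So the principal logarithm $L(z)=\log(zF(z))$ is analytic in the upper half plane, and $\operatorname{Im}L=\arg z+\arg F$. It tends to $\ln m$ as $z\to0$ and to $\ln d$ as $z\to\infty$. It extends continuously to the real axis, except for finitely many logarithmic singularities. Its boundary values satisfy $\operatorname{Im}L(t)\le0$ for $t>0$ and $\operatorname{Im}L(t)\ge0$ for $t<0$.

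Apply Cauchy's theorem to $L(z)/z$ on the upper half of the annulus $\varepsilon<|z|<1/\varepsilon$. Small indentations around the logarithmic singularities contribute nothing in the limit. As $\varepsilon\to0$, the two semicircles together contribute $i\pi(\ln d-\ln m)$. Taking imaginary parts, we get

$$\int_{-\infty}^{\infty}\frac{|\operatorname{Im}L(t)|}{|t|}\,dt=\pi\ln\frac dm.\tag{5}$$

Since $0$ is a global minimum, $f>0$ almost everywhere on $u$. Hence, almost everywhere on $B(0)$,

$$\operatorname{Re}\,(tF(t))=tf'(t)/f(t)<0,$$

and so $|\operatorname{Im}L(t)|>\pi/2$. By (5), $\int_{B(0)}dt/|t|\le2\ln(d/m)$. Now apply (4). □

**Remark.** The last inequality is an analogue, for the measure $dt/|t|$, of Borwein's theorem that the set $\{f'/f\ge\lambda\}$ has length at most $2d/\lambda$ for $\lambda>0$ [2]. Kristiansen showed that the constant 2 there is asymptotically sharp; see [3, section 5.6]. Identity (5) is an instance of the classical exponential representation of analytic maps between half planes, which also underlies [6].

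**Example 1.** Let $f=g^2$, where $g$ has degree $n$ and has $n$ simple zeros in $u$. Translate any one of them to $0$. Then $F$ is real on the real axis, and almost everywhere $|\operatorname{Im}L|$ equals $\pi$ on $B(0)$ and $0$ off it. By (4) and (5), every zero of $g$ is sampled with probability exactly $1/n$, whatever the spacing.

**Example 2.** The maximum likelihood estimate of the location of a Cauchy sample $X_1,\dots,X_n$ minimizes $\prod_j(1+(t-X_j)^2)$. Suppose that the sample is interior to $u$ and that $\delta$ is small. Then one iteration finds the estimate with probability at least $1/n^2$, for any data.

## 4. The Construction of Hard Instances

We need polynomials which descend over a long stretch and yet lose less height there than they gained before it. These come from Gaussian quadrature, by standard arguments (see [9] for the facts about Jacobi polynomials used below).

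Fix an integer $\alpha\ge0$. Let $P_0,P_1,\dots$ be the orthonormal polynomials for the weight $t^\alpha$ on $[0,1]$, with positive leading coefficients. Given $n$, let $\xi$ be the smallest zero of $P_n$, and put $Q=P_n/(t-\xi)$. Then $Q$ has degree $n-1$, and all its zeros lie in $(0,1)$. Since $P_n$ is orthogonal to $Q$,

$$\int_0^1t^\alpha(t-\xi)Q(t)^2\,dt=0.\tag{6}$$

**Theorem 3.** If $n=h+\nu$ with integers $h,\nu\ge1$, then

$$\xi<\Big(\frac{\alpha}{\alpha+2h}\Big)^2+\frac{\pi^2}{4(\nu+1)^2}.$$

**Proof.** The zeros of $P_n$ are the eigenvalues of the symmetric tridiagonal matrix of the three term recurrence, with rows $0,\dots,n-1$. For $j\ge1$ and $s=\alpha+2j$, its entries are

$$A_{jj}=\frac12+\frac{\alpha^2}{2s(s+2)},\qquad A_{j-1,j}=\frac{s^2-\alpha^2}{4s\sqrt{s^2-1}}.$$

Put $\rho=\alpha^2/(\alpha+2h)^2$. In the principal submatrix on rows $h,\dots,n-1$, the diagonal entries are at most $(1+\rho)/2$ and the entries next to the diagonal are at least $(1-\rho)/4$. On these rows take the test vector with coordinates $(-1)^i\sin(i\pi/(\nu+1))$, $i=1,\dots,\nu$. Its Rayleigh quotient is at most

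$$\frac{1+\rho}2-\frac{1-\rho}2\cos\frac\pi{\nu+1}=\rho+(1-\rho)\sin^2\frac\pi{2(\nu+1)}.$$

This bounds the smallest eigenvalue $\xi$, and the assertion follows. □

**Example 3.** Let $u=[0,1]$ and $d=2n\ge4$. Take $\alpha=0$ and $h=1$, so that $\xi<\theta:=\pi^2/d^2$. Let $f'=(\theta-t)Q^2$. By (6), $f(1)>f(0)$, so $0$ is the unique global minimum. By (4), $p(0)=\theta$. Thus, for even $d\ge4$ and small $\delta$, the worst case success probability of random binary search lies between $1/d^2$ and $\pi^2/d^2$.

An example of this kind says little about other cutting rules. Suppose, for instance, that both slopes of the valley around $x$ are known to be longer than $\Delta$. Probe once uniformly, and then probe at distance $\Delta$ downhill. This traps $x$ with probability at least $2\Delta/|u|$, whereas uniform cuts guarantee only order $(\Delta/|u|)^2$.

To defeat all rules, we place a choice between two valleys inside one of two larger valleys, and repeat this $k$ times. Each level will halve the probability of success, while multiplying the degree by only about $\sqrt2$.

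A *tree of depth $k$* is a system of intervals $I_w=[\ell_w,r_w]$, indexed by the binary words $w$ of length at most $k$, with $I_\emptyset=[0,1]$. The interval $I_{w0}$ shares its left end point with $I_w$, and $I_{w1}$ shares its right end point with $I_w$. Both have length $\eta|I_w|$, where $\eta\in(0,1/2)$ depends only on the length of $w$. Let $c_w$ be the midpoint of $I_w$.

For a word $\omega$ of length $k$, let $E_\omega$ consist of the following $2k+1$ distinct points:

- the point $c_\omega$;
- the points $c_w$ and $r_w$, for each $w$ such that $w0$ is a prefix of $\omega$;
- the points $\ell_w$ and $c_w$, for each $w$ such that $w1$ is a prefix of $\omega$.

**Theorem 4.** For every even $m\ge2$ and every $k\ge0$ there are a tree of depth $k$ and polynomials $f_\omega$, $\omega\in\{0,1\}^k$, with positive leading coefficients and a common even degree $d_k$, such that:

(i) The real zeros of $f'_\omega$ are exactly the points of $E_\omega$. The zero $c_\omega$ has multiplicity $m-1$, and the others are simple.

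(ii) The point $c_\omega$ is the unique global minimum of $f_\omega$ over the real line.

(iii) $d_k^2\le2^k(m^{2/3}+30)^3$.

**Proof.** For $k=0$ take $(t-\frac12)^m$. Suppose that a tree and polynomials of depth $k$ satisfying (i) and (ii) are given. Write $g_\omega=f'_\omega$, and let $\alpha=d_k-1\ge1$ be the degree of these derivatives.

We first choose a multiplier. Put $\gamma=\alpha^{-2/3}\le1$. Let $h$ be the least integer with $\alpha+2h\ge\sqrt2\,\alpha(1+\gamma)$, let $\nu=\lceil3\alpha^{1/3}\rceil$, and let $n=h+\nu$. By convexity, $(1+\gamma)^{-2}\le1-\frac34\gamma$. So Theorem 3 gives

$$\xi<\frac12-\frac{3\gamma}8+\frac{\pi^2\gamma}{36}<\frac12.$$

By (6), $\int_0^1t^\alpha(\frac12-t)Q^2\,dt>0$. Also,

$$(t-\tfrac12)(t-1)=(\tfrac12-t)^2+\tfrac12(\tfrac12-t).$$

Hence we can fix $\varepsilon>0$ so small that the polynomial

$$W(t)=(t-\tfrac12)(t-1)\big(Q(t)^2+\varepsilon\big)$$

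satisfies

$$\int_0^1t^\alpha W(t)\,dt>0.\tag{7}$$

It has degree $2n$, and its only real zeros are the simple zeros $\frac12$ and $1$.

Next, for $0<\eta<1/2$, form a tree of depth $k+1$ by placing scaled copies of the given tree in $[0,\eta]$ and in $[1-\eta,1]$. Define $f_{0\omega}$, up to an additive constant, by

$$f'_{0\omega}(t)=\eta^\alpha g_\omega(t/\eta)\,W(t).$$

The real zeros of this derivative form the set $\eta E_\omega\cup\{\frac12,1\}=E_{0\omega}$, with the multiplicities required in (i). The local minima of $f_{0\omega}$ are the point $1$ and the points $\eta y$, where $y$ is a local minimum of $f_\omega$.

We compare their values as $\eta\to0$. Let $x$ be the global minimum of $f_\omega$. For any other local minimum $y$ of $f_\omega$,

$$\frac{f_{0\omega}(\eta y)-f_{0\omega}(\eta x)}{\eta^{\alpha+1}}=\int_x^yg_\omega(s)W(\eta s)\,ds\ \longrightarrow\ W(0)\big(f_\omega(y)-f_\omega(x)\big)>0.$$

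Moreover, $\eta^\alpha g_\omega(t/\eta)$ tends to $\lambda t^\alpha$ uniformly on $[0,1]$, where $\lambda>0$ is the leading coefficient of $g_\omega$. So, by (7),

$$f_{0\omega}(1)-f_{0\omega}(\eta x)\ \longrightarrow\ \lambda\int_0^1t^\alpha W(t)\,dt>0.$$

There are finitely many such comparisons. Hence one sufficiently small $\eta$ makes $\eta x=c_{0\omega}$ the unique global minimum of $f_{0\omega}$ for all $\omega$ at once.

The new tree is symmetric under $t\mapsto1-t$, which exchanges each word with its bitwise complement. Put $f_{1\omega}(t)=f_{0\bar\omega}(1-t)$, where $\bar\omega$ is the complement of $\omega$. Then (i) and (ii) hold at depth $k+1$.

It remains to bound the degree. The new derivatives have degree

$$\alpha'=\alpha+2h+2\nu\le\sqrt2\,\alpha+(\sqrt2+6)\alpha^{1/3}+4\le\sqrt2\,\alpha(1+9\gamma).$$

Since $(1+9\gamma)^{2/3}\le1+6\gamma$, we have $(\alpha')^{2/3}\le2^{1/3}(\alpha^{2/3}+6)$. As $24\cdot2^{1/3}>30$, it follows that

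$$(\alpha')^{2/3}+30\le2^{1/3}\big(\alpha^{2/3}+30\big).$$

Starting from $\alpha=m-1$ and iterating, we obtain

$$d_k^{2/3}\le(d_k-1)^{2/3}+30\le2^{k/3}(m^{2/3}+30).$$

This is (iii). □

## 5. Arbitrary Cutting Rules

Take $u=[-1,2]$ and the polynomials of Theorem 4. Each has $k+1$ local minima in $u$, all interior. Let $\delta$ be smaller than the distance between any two distinct points of $\{-1,2\}\cup\bigcup_\omega E_\omega$. Then every $f_\omega$ belongs to $C(d_k,\delta)$.

**Theorem 5.** For every bracketing strategy and every $R\ge1$ there is a word $\omega$ such that, on $f_\omega$, the probability of sampling the global minimum within $R$ iterations is at most

$$2^{-k}\sum_{i=0}^{R-1}\binom ki.$$

In particular, one iteration cannot guarantee more than $2^{-k}$, although only $k+1$ local minima are present.

**Proof.** By Theorem 4(i), a probe of $f_\omega$ at $t$ is positive exactly when an even number of points of $E_\omega$ exceed $t$. Let $w$ be a prefix of $\omega$. The points of $E_\omega$ outside $I_w$ are determined by $w$. They come in pairs, each pair lying on one side of $I_w$. The number of points of $E_\omega$ in $I_w$ is odd. This yields two facts.

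(a) A probe outside $[\ell_w,r_w)$ has the same answer for all $\omega$ with prefix $w$.

(b) If $\omega$ has prefix $w1$, every probe in $[\ell_w,c_w)$ is positive. If $\omega$ has prefix $w0$, every probe in $[c_w,r_w)$ is negative.

Thus a probe in the wrong half of $I_w$ always discards the half which contains the global minimum.

Put $\beta(j,R)=\sum_{i=0}^{R-1}\binom ji$. We claim that, if $w$ has length $k-j$, a deterministic strategy with $R$ iterations succeeds on at most $\beta(j,R)$ of the words $\omega$ with prefix $w$. This is trivial for $R=0$. It is also trivial for $R>j$, since then $\beta(j,R)=2^j$. Let $1\le R\le j$, and use induction on $j+R$.

By (a), the first iteration runs identically on all these instances until it probes a point of $[\ell_w,r_w)$.

Suppose it never does. If it fails to terminate, there is no success. Otherwise it ends with one common interval, shorter than $\delta$, which contains at most one of the points $c_\omega$. The remaining $R-1$ iterations follow one common strategy. The number of successes is therefore at most $1+\beta(j,R-1)\le\beta(j,R)$.

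Now suppose that its first probe in $[\ell_w,r_w)$ is $z$, and that $z<c_w$. On the instances with prefix $w1$ the answer is positive by (b), and the rest of the iteration takes place to the left of $z$. By (a), applied to $w1$, the whole first iteration is identical on these instances. It fails on all of them. So at most $\beta(j-1,R-1)$ of them are solved by the remaining iterations. Of the instances with prefix $w0$, at most $\beta(j-1,R)$ are solved in all. These two bounds add up to $\beta(j,R)$. The case $z\ge c_w$ is the same, with the two halves exchanged. This proves the claim.

For a randomized strategy we average in the usual way [10]. Choose $\omega$ uniformly. For every fixed seed, the probability of success is at most $2^{-k}\beta(k,R)$. Hence some $\omega$ satisfies this bound when the seed is random. □

**Corollary 5.1.** Let $d\ge2^8$, and let $\delta/|u|$ be sufficiently small in terms of $d$. For every bracketing strategy and every $R\ge1$ there is an $f\in C(d,\delta)$, with at most $2\log_2d$ local minima, whose unique global minimum is sampled within $R$ iterations with probability at most

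$$\frac{2^{16}\,(2\log_2d)^{R-1}}{d^2}.$$

If $R=o(\log d)$, this bound may be replaced by $d^{-2+o(1)}$.

**Proof.** Take $m=2$ and $k=\lfloor2\log_2d\rfloor-15$. Then $d_k^2\le2^{k+15}\le d^2$ and $2^{-k}\le2^{16}/d^2$. Use $\beta(k,R)\le(k+1)^{R-1}$ for the first assertion. For the second, use $\beta(k,R)\le(ek/R)^R$, valid for $R\le k$. □

For $R=1$ this matches Theorem 2 up to an absolute constant, which we have not tried to optimize. For minima of high order the gap closes.

**Corollary 5.2.** Let $\varepsilon>0$. For every sufficiently large even $m$ there are arbitrarily large $d$ with the following property. If $\delta/|u|$ is small enough, then for every bracketing strategy there is an $f\in C(d,\delta)$ whose unique global minimum has order $m$ and is sampled in one iteration with probability at most $(1+\varepsilon)(m/d)^2$.

**Proof.** Take $d=d_k$, which tends to infinity with $k$. By Theorem 4(iii),

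$$2^{-k}\le(m/d_k)^2\,(1+30m^{-2/3})^3.$$

Apply Theorem 5 with $R=1$. □

In other words, no choice of cuts can replace $(m/d)^2$ in Theorem 2 by a larger constant multiple of it, even if $d/m$ is required to be large.

## 6. Adaptive Search

We now drop the bracketing structure and count probes instead of iterations. Let $u=[0,1]$. An *adaptive algorithm* may probe anywhere in $u$, at points chosen from its random seed and all previous answers. At each probe it learns the sign of the derivative, and also whether the value of $f$ is smaller than, equal to, or larger than its value at each earlier probe. It *succeeds* when it probes within $\delta$ of a global minimum. This model includes the splitting strategies of [11, section 7], as well as golden section search with arbitrary restarts.

**Theorem 6.** Let $d\ge12$ and $\delta\le d^{-3}$.

(i) On every $f\in C(d,\delta)$, independent iterations of random binary search succeed after at most $d^2(\log_{4/3}(1/\delta)+5)$ probes in expectation.

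(ii) For every adaptive algorithm there is an $f\in C(d,\delta)$, with two local minima, on which the expected number of probes until success is at least $d^2\ln(1/\delta)/1152$.

**Proof.** (i) The last probe of an iteration is an end point of its final interval. So an iteration which samples a global minimum succeeds. By Theorem 2, the expected number of iterations until this happens is at most $d^2$. Now use Theorem 1(i) and Wald's identity.

(ii) We hide the global minimum in a narrow notch of an otherwise increasing polynomial. Apply Theorem 3 with $\alpha=1$, $n=\lfloor(d-1)/2\rfloor$ and $h=\lfloor n/2\rfloor$. This gives

$$\xi<\frac{1+\pi^2}{n^2}<\frac{44}{(d-2)^2}\le\theta:=\frac{64}{d^2}<\frac12.$$

Let $S=Q^2+\varepsilon$. By (6), we can take $\varepsilon>0$ so small that $\int_0^1s(s-\theta)S(s)\,ds<0$. Define $\psi$, of degree $2n+1\le d$, by

$$\psi'(t)=(t-1+\theta)(t-1)\,S(1-t).$$

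Then $\psi'$ is negative on $(1-\theta,1)$ and positive outside $[1-\theta,1]$. The substitution $s=1-t$ shows that $\psi(1)<\psi(0)$.

All zeros of $Q$ are positive, so $S(-s)\ge S(s)$ for $s\ge0$. Therefore

$$\psi(1+\theta)-\psi(1)=\int_0^\theta s(\theta+s)S(-s)\,ds>\int_0^\theta s(\theta-s)S(s)\,ds=\psi(1-\theta)-\psi(1).$$

Hence $\psi(1+\theta)>\psi(1-\theta)$, and the restriction of $\psi$ to the complement of $[1-\theta,1+\theta]$ is strictly increasing.

Let $N=\lceil\ln(1/\delta)/(9\theta)\rceil$. For $j=1,\dots,N$ put

$$\lambda_j=e^{-3\theta j},\qquad f_j(t)=\psi(t/\lambda_j),\qquad J_j=[(1-\theta)\lambda_j,\ (1+\theta)\lambda_j].$$

For $0<\theta<1/2$ we have $(1+\theta)e^{-3\theta}<1-\theta$. So the intervals $J_j$ are disjoint and lie in $(0,1)$.

The local extrema of $f_j$ in $u$ are $0$, $(1-\theta)\lambda_j$, $\lambda_j$ and $1$. They are at least $\theta\lambda_j$ apart, and $\lambda_j$ is the unique global minimum. Since $\lambda_j\ge e^{-3/2}\delta^{1/3}$ and $\theta\ge64\delta^{2/3}$, we have $\theta\lambda_j>\delta$. Thus $f_j\in C(d,\delta)$, and success on $f_j$ requires a probe in $J_j$.

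Fix the seed, and consider the sequence of probes which the algorithm makes on the function $f(t)=t$. As long as all probes avoid $J_j$, the function $f_j$ gives the same signs and the same comparisons. So on $f_j$ the algorithm follows this sequence up to and including its first term in $J_j$.

The intervals $J_j$ are disjoint, so these first visits occur at distinct times, or never. The number of probes until success, averaged over $j$, is therefore at least $(N+1)/2$. Averaging over the seed, we find a $j$ for which the expected number is at least $N/2\ge d^2\ln(1/\delta)/1152$. □

Thus, in this range, using the information from earlier iterations improves the worst case by at most a constant factor. Random binary search attains the optimal order without knowing $d$.

Theorem 6 concerns the worst case over polynomials, and does not rule out gains from adaptivity on particular functions. Three quantitative questions also remain open. We have not estimated how small $\delta$ must be in Corollary 5.1. We do not know whether the dependence on $R$ there is best possible. Finally, we have not determined the exact constant between the 1 of Theorem 2 and the $\pi^2$ of Example 3.
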